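\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bf\boldmath #1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Universality of Equivariant Networks\\ by Random Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equivariant Multi-Layer Perceptrons approximate exactly the continuous
permutation-equivariant functions, and two hidden layers are enough if the
activation is not a polynomial. We give a short elementary proof of this
theorem of Hutter (2020), for all dimensions and all continuous non-affine
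activations. We round the particles independently at random to a finite grid,
label the result by a product of primes, and interpolate the target by a
univariate polynomial in the label. By independence, the expected value of
this polynomial is a sum of products of one-particle functions, and such a sum
needs only one pooling layer. The treatment of the symmetry uses no invariant
theory, permanents, or orbit spaces. Universality of symmetric networks and of
the FermiNet follows in a few lines.
\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}

%==============================================================
\section{Introduction}\label{sec:intro}
%==============================================================

\paradot{Equivariant networks}
An Equivariant Multi-Layer Perceptron (EMLP) processes $n$ particles
$\x_1,\dots,\x_n\in\R^d$ with shared weights, and lets them communicate only
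through sums \cite{Zaheer}. Permuting its inputs therefore permutes its
outputs. Hutter \cite[Thm.~13]{Hutter} showed that this property and
continuity are the only restrictions on what EMLPs can approximate. From this
he deduced universality of symmetric networks and of the anti-symmetric
FermiNet \cite{Pfau}.

\paradot{The difficulty}
Ordinary networks can approximate any continuous operation before or after a
sum. What has to be shown is that sums of \emph{continuous} one-particle
features carry enough information. If the particles range over a finite set,
there is a well-known shortcut. Give each point its own prime. The product of
the $n$ primes then identifies the configuration up to order, and its
logarithm is a sum. In the continuum one would like to round to a grid first,
but rounding is discontinuous. Smoothing it does not obviously help, since a
number between two valid labels may be the label of an unrelated
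configuration.

\paradot{The idea}
We round \emph{at random}, and average after decoding. The result is
continuous. It looks like a complicated $n$-particle quantity, but there are
only finitely many labels, so the decoder can be taken to be a polynomial. A
power of a product is again a product, and so is the expectation of a product
of independent factors. Hence the averaging can be done one particle at a
time.

\paradot{Content}
Section~\ref{sec:rel} describes earlier proofs and the origin of our
ingredients. Section~\ref{sec:prod} carries out the idea above.
Section~\ref{sec:mlp} recalls the classical approximation theorem for ordinary
networks, which involves no symmetry. Section~\ref{sec:emlp} combines the two
into the main result, Theorem~\ref{thm:emlp}. Section~\ref{sec:as} derives the
(anti)symmetric consequences, and Section~\ref{sec:disc} compares the proofs.
Symbols are collected in Appendix~\ref{app:not}.

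%==============================================================
\section{Related Work}\label{sec:rel}
%==============================================================

\paradot{Hutter (2020) \cite{Hutter}, Segol\,\&\,Lipman (2020) \cite{Segol}}
Both approximate the target by a polynomial, average it over the permutation
group, and expand one output in the monomials of a distinguished particle. The
coefficients are symmetric in the other particles. Both then invoke the
theorem that power sums generate the multisymmetric polynomials, which they
take from invariant theory. Power sums were used earlier for symmetric targets
in \cite{Zaheer,Yarotsky}.

\paradot{Pevn\'y\,\&\,Kova\v r\'ik (2019) \cite{Pevny}}
They apply the abstract Stone--Weierstrass theorem to compact spaces of
probability measures and to products of such spaces. This gives another route
to the two-hidden-layer statement. One shows that the target descends to a
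continuous function of one particle and of the empirical measure of the
others, and that the pooled features separate such pairs. Separation criteria
for equivariant networks over general finite groups are developed in
\cite{Pacini}.

\paradot{Han\,\&\,al.\ (2019) \cite{Han}}
This is the closest work. For symmetric targets it already obtains linear
combinations of exponentials of sums, the shape we use in
Theorem~\ref{thm:prod}. It approximates the target by symmetrized monomials or
symmetrized indicators of grid cells, writes these as permanents, and expands
each into about $2^n$ products by Ryser's formula. The grid version is
discontinuous, with a remark on how to smooth it. We reach the same shape
without symmetrizing and without permanents.

\paradot{Siegel\,\&\,al.\ (2026) \cite{Siegel}}
They prove approximation rates for deep ReLU versions of symmetric and
equivariant architectures. This is a finer question for one activation, and we
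do not address it.

\paradot{Borrowed ingredients}
Prime labels for multisets over a countable domain appear in
\cite[App.~A.3]{Wagstaff}. Approximating a function by its mean over nearby
random grid points goes back to Bernstein \cite{Bernstein}. Powers of primes
are used to turn a multivariate interpolation problem into a univariate one in
\cite{BenOr}. Our contribution is to combine these so that the discrete
labelling argument proves the continuous theorem. We have not seen this
combination elsewhere.

%==============================================================
\section{Equivariant Functions as Sums of Products}\label{sec:prod}
%==============================================================

This section contains the whole treatment of the symmetry. It involves no
networks.

\paradot{Setting}
Fix $n,d,d'\geq1$. A configuration is a matrix
$\m X=(\x_1,\dots,\x_n)\in\R^{d\times n}$, and a permutation $\pi$ acts by
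$S_\pi\m X:=(\x_{\pi(1)},\dots,\x_{\pi(n)})$. A function
$\bm\varphi=(\varphi_1,\dots,\varphi_n):\R^{d\times n}\to\R^{d'\times n}$ is
\emph{equivariant} if
\[
  \varphi_k(S_\pi\m X)=\varphi_{\pi(k)}(\m X)
  \qquad\text{for all }k,\pi,\m X.
\]
Throughout, $|\cdot|$ is the largest absolute value of an entry, and
$K\subset\R^d$ is a closed cube. Every compact set of configurations lies in
some $K^n$. For continuous $\bm\varphi$, let $\omega(\delta)$ be the maximum
of $|\bm\varphi(\m X)-\bm\varphi(\m X')|$ over $\m X,\m X'\in K^n$ with
$|\m X-\m X'|\leq\delta$. By uniform continuity, $\omega(\delta)\to0$ as
$\delta\to0$.

\begin{theorem}[Sum of products]\label{thm:prod}
Let $\bm\varphi$ be continuous and equivariant, and let $\delta>0$. There are
$m\in\mathbb N$, vectors $\bm c_r\in\R^{d'}$, and continuous
$\alpha_r,\beta_r:K\to\R$ such that for all $\m X\in K^n$ and all $i$,
\begin{equation}\label{eq:prod}
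  \Big|\,\varphi_i(\m X)-\sum_{r=0}^{m-1}\bm c_r
  \exp\Big(\alpha_r(\x_i)+\sum_{j\neq i}\beta_r(\x_j)\Big)\Big|
  ~\leq~\omega(\delta).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Round.}
Take a finite grid $G\subset K$ such that every point of $K$ is at distance
less than $\delta$ from $G$. For $\x\in K$, let $w_{\z}(\x)$, $\z\in G$, be
the probabilities proportional to $\max\{0,\delta-|\x-\z|\}$. They are
continuous in $\x$, since the normalizing sum is positive. Given $\m X$, draw
$\m Z=(\z_1,\dots,\z_n)\in G^n$ with independent columns, where $\z_j=\z$ with
probability $w_{\z}(\x_j)$. No particle moves by more than $\delta$, so
\[
  |\varphi_i(\m X)-\E\,\varphi_i(\m Z)|~\leq~\omega(\delta).
\]

\emph{Interpolate.}
Choose $2|G|$ distinct primes $a(\z),b(\z)$, $\z\in G$. For every $i$ and
every $\m Z\in G^n$ define the label
\[
  N_i(\m Z)~:=~a(\z_i)\prod_{j\neq i}b(\z_j).
\]
If $N_k(\m Z')=N_i(\m Z)$, then by unique factorization $\m Z'=S_\pi\m Z$ for
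some $\pi$ with $\pi(k)=i$, so $\varphi_k(\m Z')=\varphi_i(\m Z)$. Thus the
label determines the value. There are finitely many labels, say $m$, so
Lagrange interpolation gives $\bm c_r\in\R^{d'}$ with
\[
  \varphi_i(\m Z)~=~\sum_{r=0}^{m-1}\bm c_r\,N_i(\m Z)^r
  \qquad\text{for all $i$ and all $\m Z\in G^n$.}
\]

\emph{Average.}
For the random $\m Z$, independence gives
\[
  \E\,\varphi_i(\m Z)~=~\sum_{r=0}^{m-1}\bm c_r\,
  \E[a(\z_i)^r]\prod_{j\neq i}\E[b(\z_j)^r].
\]
This is the sum in \eqref{eq:prod}, with the continuous functions
\[
  \alpha_r(\x):=\ln\sum_{\z\in G}w_{\z}(\x)\,a(\z)^r,\qquad
  \beta_r(\x):=\ln\sum_{\z\in G}w_{\z}(\x)\,b(\z)^r. \qedhere
\]
\end{proof}

\paradot{Example}
If all outputs are the same symmetric function, no particle needs to be marked
and we may take $a=b$. Consider $x_1x_2$ with $K=[0,1]$, $G=\{0,1\}$ and
$\delta=1$, so that $x$ is rounded to $1$ with probability $x$. With $b(0)=2$
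and $b(1)=3$, the labels $4,6,9$ carry the values $0,0,1$. These are
interpolated by $(N^2-10N+24)/15$, and averaging gives
\[
  \tfrac1{15}\big[(4+5x_1)(4+5x_2)-10(2+x_1)(2+x_2)+24\big],
\]
which in this case equals $x_1x_2$ exactly.

%==============================================================
\section{Universality of Ordinary Networks}\label{sec:mlp}
%==============================================================

Here we state the classical result that we import. For $n=1$ an EMLP is an
ordinary network, so every proof of the main theorem needs a result of this
kind.

\paradot{Multi-Layer Perceptron (MLP)}
Fix a continuous activation $\sigma:\R\to\R$, applied entrywise to vectors. We
assume that $\sigma$ is non-linear, meaning not affine. An MLP is a
composition of hidden layers $\x\mapsto\sigma(\m W\x+\bm u)$ of arbitrary
widths, followed by an affine output layer.

\begin{theorem}[Classical universality]\label{thm:mlp}
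Every continuous map from a closed cube in a Euclidean space to a Euclidean
space is a uniform limit of MLPs. If $\sigma$ is not a polynomial, one hidden
layer suffices.
\end{theorem}

\begin{proof}
For non-polynomial $\sigma$ this is the theorem of \cite{Leshno}, see
\cite[Thm.~3.1]{Pinkus}, applied to each output coordinate. The polynomial
case is also known (cf.\ \cite{Kidger}) and goes as follows. Taking the
difference $\sigma(t+1)-\sigma(t)$ lowers the degree by exactly one. Since
$\deg\sigma\geq2$, iterating shows that $t$ and $t^2$ are linear combinations
of translates of $\sigma$. As $4st=(s+t)^2-(s-t)^2$, one hidden layer can pass
on all values computed so far together with their pairwise products. So MLPs
compute all polynomial maps, and these are dense by Weierstrass' theorem.
\end{proof}

%==============================================================
\section{Universality of Equivariant Networks}\label{sec:emlp}
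%==============================================================

We now replace the functions before and after the inner sum in \eqref{eq:prod}
by MLPs.

\paradot{Equivariant MLP}
As in \cite{Hutter}, a hidden layer of an EMLP maps $(\x_1,\dots,\x_n)$ to
$(\x_1',\dots,\x_n')$, where
\begin{equation}\label{eq:layer}
  \x_i'~=~\sigma\Big(\m W\x_i+\m V\sum_{j\neq i}\x_j+\bm u\Big)
\end{equation}
and $\m W,\m V,\bm u$ do not depend on $i$. The output layer has the same form
without $\sigma$. A layer with $\m V=0$ applies one MLP layer to each particle
separately.

\begin{theorem}[Universality of the EMLP {\cite[Thm.~13]{Hutter}}]
\label{thm:emlp}
Let $\sigma$ be continuous and not affine. A function
$\bm\varphi:\R^{d\times n}\to\R^{d'\times n}$ can be approximated by EMLPs
uniformly on every compact set if and only if it is continuous and
equivariant. If $\sigma$ is not a polynomial, two hidden layers are enough. In
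both cases only one layer needs $\m V\neq0$.
\end{theorem}

\begin{proof}
Every layer is continuous and equivariant, and both properties survive
composition and uniform limits on compact sets. This proves ``only if''.

Conversely, fix $K$ and $\eps>0$, and apply Theorem~\ref{thm:prod} with
$\omega(\delta)\leq\eps$. Collect the $\alpha_r$ and $\beta_r$ into maps
$\bm\alpha,\bm\beta:K\to\R^m$. Then $|\varphi_i-g(\bm s_i)|\leq\eps$ on $K^n$,
where
\[
  \bm s_i(\m X):=\bm\alpha(\x_i)+\sum_{j\neq i}\bm\beta(\x_j)
  \qquad\text{and}\qquad
  g(y_0,\dots,y_{m-1}):=\sum_{r}\bm c_re^{y_r}.
\]
Let $Q\subset\R^m$ be a closed cube whose interior contains the compact sets
$\bm s_i(K^n)$. By Theorem~\ref{thm:mlp}, choose an MLP $\tilde g$ within
$\eps$ of $g$ on $Q$. Choose a second MLP
$(\tilde{\bm\alpha},\tilde{\bm\beta})$ so close to $(\bm\alpha,\bm\beta)$ on
$K$ that the corresponding sums $\tilde{\bm s}_i$ stay in $Q$ and satisfy
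$|g(\tilde{\bm s}_i)-g(\bm s_i)|\leq\eps$. This is possible because $g$ is
uniformly continuous on $Q$. Then
\[
  |\varphi_i-\tilde g(\tilde{\bm s}_i)|~\leq~3\eps
  \qquad\text{on $K^n$, for all $i$.}
\]

It remains to see that $(\tilde g(\tilde{\bm s}_i))_{i=1}^n$ is an EMLP. Write
$\tilde{\bm\alpha}=\m A\bm h+\bm u_1$ and
$\tilde{\bm\beta}=\m B\bm h+\bm u_2$, where $\bm h(\x)$ is the last hidden
layer of the second MLP. The first hidden layer
$\bm y\mapsto\sigma(\m C\bm y+\bm u_3)$ of $\tilde g$, evaluated at
$\tilde{\bm s}_i$, equals
\[
  \sigma\Big(\m C\m A\,\bm h(\x_i)+\m C\m B\sum_{j\neq i}\bm h(\x_j)
  +\m C\bm u_1+(n-1)\m C\bm u_2+\bm u_3\Big),
\]
which has the form \eqref{eq:layer}. All other layers act on each particle
separately. The hidden layers are those of the two MLPs, so there are two of
them if $\sigma$ is not a polynomial.
\end{proof}

%==============================================================
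\section{Symmetric and AntiSymmetric Networks}\label{sec:as}
%==============================================================

The main proof is complete. This section recovers the two consequences drawn
in \cite[Sec.~8]{Hutter}, with the same modes of convergence.

\paradot{Symmetric networks}
The mean of the $n$ outputs of an EMLP is continuous and symmetric.
Conversely, if $\phi$ is continuous and symmetric, then $(\phi,\dots,\phi)$ is
equivariant. By Theorem~\ref{thm:emlp}, such means therefore approximate
$\phi$ uniformly on compact sets.

\paradot{Anti-symmetric networks}
A function $\psi:\R^{d\times n}\to\R$ is anti-symmetric if
$\psi(S_\pi\m X)=\operatorname{sign}(\pi)\,\psi(\m X)$. Following
\cite{Hutter}, a (toy) FermiNet is the determinant of the $n\times n$ output
of a single EMLP with $d'=n$. Every FermiNet is anti-symmetric.

\begin{corollary}[Universality of the FermiNet {\cite[Thm.~14]{Hutter}}]
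\label{cor:fermi}
FermiNets approximate every continuous anti-symmetric $\psi$ in $L^p(K^n)$,
for every cube $K$ and $1\leq p<\infty$. For $d=1$ they approximate it
uniformly on $K^n$.
\end{corollary}

\begin{proof}
Let $t_i$ be the first coordinate of $\x_i$, and let
$\Delta:=\prod_{j<i}(t_i-t_j)$. For $\lambda>0$ the function
$\chi:=\psi\Delta/(\Delta^2+\lambda)$ is continuous and symmetric. So the
columns $\varphi_i:=(\chi,t_i,\dots,t_i^{n-1})^\top$ form a continuous
equivariant $\bm\varphi$, and by Theorem~\ref{thm:emlp}, $\det\bm\varphi$ is a
uniform limit of FermiNets on $K^n$. Vandermonde's formula gives
$\det\bm\varphi=\chi\Delta$, hence
\[
  |\psi-\det\bm\varphi|~=~|\psi|\,\frac{\lambda}{\Delta^2+\lambda}
  ~\leq~|\psi|.
\]
As $\lambda\downarrow0$, this continuous error decreases to $0$ at every point
where $\Delta\neq0$ or $\psi=0$. That is almost everywhere, so dominated
convergence gives the first claim. For $d=1$ it is everywhere, since
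$\Delta=0$ means that two particles coincide, and then $\psi=0$. Dini's
theorem gives the second claim.
\end{proof}

The matrix in this proof is the one Hutter uses for $d=1$, with $\psi/\Delta$
in place of $\chi$ \cite[Thm.~2]{Hutter}. Regularizing the division makes his
sorting construction for $d>1$ unnecessary here. Approximation by fixed
anti-symmetric factors times symmetric functions is studied much further in
\cite{Fu,Carleo}.

%==============================================================
\section{Discussion}\label{sec:disc}
%==============================================================

\paradot{Summary}
The routes of Section~\ref{sec:rel} to Theorem~\ref{thm:emlp} all end as ours
does, by substituting ordinary networks into a formula with one pooling step.
They differ in what it takes to obtain that formula:

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.27\textwidth}|p{0.65\textwidth}|}\hline
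Route & Needed to handle the symmetry\\ \hline
Power sums \newline\cite{Hutter,Segol} &
  polynomial approximation in $nd$ variables, group averaging, and the
  generators of the multisymmetric polynomials\\
Permanents \cite{Han} &
  polynomial approximation or smoothed cells, symmetrization, Ryser's formula,
  and an extension to equivariant targets\\
Separation \cite{Pevny} &
  a compact space of measures or orbits, continuity of the induced target,
  separation of points, and abstract Stone--Weierstrass\\
Theorem~\ref{thm:prod} &
  unique factorization, univariate Lagrange interpolation, and the product
  rule for independent finite random variables\\ \hline
\end{tabular}
\end{center}

\paradot{By-products}
The proof is also explicit. The error in \eqref{eq:prod} is at most the
modulus of continuity. The features $\alpha_r,\beta_r$ do not depend on the
target, and the coefficients $\bm c_r$ are linear in its grid values. There
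are $m=|G|\binom{|G|+n-2}{n-1}$ terms, one for each choice of a marked grid
point and a multiset of $n-1$ grid points, so the factor $2^n$ from Ryser's
formula does not arise.

\paradot{Limitations}
The construction tabulates the target, which \cite{Hutter} avoided with a view
to later error bounds. The labels are huge and the interpolation is badly
conditioned, so it should not be used as a numerical method. It bounds the
number of terms in \eqref{eq:prod} but not the number of neurons. It also does
not settle Hutter's question whether Corollary~\ref{cor:fermi} holds uniformly
for $d>1$.

\appendix
\section{List of Notation}\label{app:not}
\begin{tabbing}
\hspace{0.22\textwidth}\=\kill
\textbf{Symbol} \> \textbf{Explanation}\\[0.5ex]
$n,\ d,\ d'$ \> number of particles, input and output dimension per particle\\
$\m X,\ S_\pi\m X$ \> a configuration and its reordering by $\pi$\\
$\bm\varphi,\ \phi,\ \psi$ \> equivariant, symmetric, anti-symmetric function\\
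$K,\ G$ \> closed cube in $\R^d$, finite grid in $K$\\
$\omega(\delta)$ \> modulus of continuity of $\bm\varphi$ on $K^n$\\
$w_{\z}(\x)$ \> probability that $\x$ is rounded to $\z\in G$\\
$a(\z),\ b(\z)$ \> primes for a marked and an unmarked particle at $\z$\\
$N_i(\m Z)$ \> label of the grid configuration $\m Z$ with particle $i$ marked\\
$m$ \> number of labels, and of terms in \eqref{eq:prod}\\
$\alpha_r,\ \beta_r$ \> logarithms of the $r$th moments of the random primes\\
$\sigma$ \> activation function\\
$\Delta$ \> Vandermonde determinant of the first coordinates
\end{tabbing}

\end{document}
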